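# Sharp Step Size Thresholds for Viscosity Approximation of a Common Zero of Two Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the step sizes $r_n$ may vanish in the viscosity scheme of Chen and Fan for a common zero of two accretive operators. The space is reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. The total viscosity weights $\tau_n$ tend to zero and have divergent sum, and no variation condition is imposed. We prove strong convergence if $\liminf r_n>0$, or if the modulus of convexity has power type $q$ and $\tau_n=o(r_n^q)$. For linear $m$-accretive operators, and for semilinear ones in uniformly convex spaces, it suffices that $\tau_n\le e^{-c/r_n}$ for some $c>0$. For these operators the modulus of the dual space may also be used. Counterexamples show that each threshold is sharp in its class.

## 1. Introduction and Preliminaries

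Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$. When the norm is uniformly Gâteaux differentiable, $J$ is single valued and norm-to-weak\* uniformly continuous on bounded sets. The modulus of convexity is
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\}.$$
It has *power type* $q$ if $\delta_E(t)\ge ct^q$ for some $c>0$.

An operator $A\subset E\times E$ is *accretive* if $\|x-x'\|\le\|x-x'+r(v-v')\|$ whenever $v\in Ax$, $v'\in Ax'$ and $r>0$. It is *$m$-accretive* if also $R(I+rA)=E$ for one, and hence every, $r>0$. We call $A$ *linear* if its graph is a linear subspace, so it may be unbounded or multivalued. We call an $m$-accretive operator *semilinear* if it has the form $L+F$, where $L$ is linear and $m$-accretive and $F:E\to E$ is Lipschitz.

The resolvents $J_r=J_r^A=(I+rA)^{-1}$ are nonexpansive and satisfy
$$J_rx=J_s\big(\tfrac sr x+(1-\tfrac sr)J_rx\big).\tag{1}$$
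In particular, $J_rx$ is continuous in $r$. If $E$ is smooth and $z\in A^{-1}0$, then (1) and accretivity give
$$\|J_rx-z\|\le\|\tfrac12(x+J_rx)-z\|,\qquad \|J_rx-z\|^2\le\langle x-z,J(J_rx-z)\rangle,\tag{2}$$
$$\|x-J_1x\|\le 2\|x-J_rx\|/\min\{1,r\}.\tag{3}$$

Building on work of Ceng et al. [1], Chen and Fan [2] studied the scheme
$$y_n=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}x_n,\qquad x_{n+1}=\beta_nf(y_n)+(1-\beta_n)y_n,\tag{4}$$
where $f$ is a contraction and $S_r=(1-\lambda)J_r^A+\lambda J_r^B$. Their Theorem 7 gives strong convergence to a common zero of two $m$-accretive operators whose domains have the same convex closure. It requires $\alpha_n,\beta_n\to0$, $\sum\alpha_n=\infty$, $r_n\to r>0$, and bounded variation of all three sequences. Their space is strictly convex with a uniformly Gâteaux differentiable norm. Their introduction also assumes reflexivity, and we retain this assumption.

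Later, Aoyama and Toyoda [3] treated Halpern's iteration for one operator without variation conditions, assuming uniform convexity and $\inf r_n>0$. In [4] they extended this to strongly nonexpansive sequences and to viscosity terms. Recently, a sharp quadratic threshold for vanishing resolvent parameters was obtained in [5] for equilibrium and split fixed point iterations. We claim no novelty for the exponent $2$ in Hilbert space.

In this paper we find the thresholds for (4) in Banach spaces. Put
$$\tau_n=\alpha_n+\beta_n-\alpha_n\beta_n,\qquad \rho_n=\min\{1,r_n\},$$
and suppose that $\tau_n\to0$ and $\sum\tau_n=\infty$. Within the class of spaces just described, our results are as follows.

| Operators | Extra assumption on $E$ | (4) converges if | A counterexample exists if |
|---|---|---|---|
| general | none | $\liminf r_n>0$ | $r_n\to0$ |
| general | $\delta_E$ of power type $q$ | $\tau_n/r_n^q\to0$ | $\liminf\tau_n/r_n^q>0$ |
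| linear | none | $\liminf r_n\log\frac1{\tau_n}>0$ | $r_n\log\frac1{\tau_n}\to0$ |
| linear | $\delta_{E^*}$ of power type $q$ | $\tau_n/r_n^q\to0$ | $\liminf\tau_n/r_n^q>0$ |

The last two rows concern $m$-accretive operators, and they extend to semilinear operators when $E$ is uniformly convex.

We use Suzuki's reduction to a constant anchor [6], a selection of indices in the spirit of Maingé [7], and the asymptotic centre method of Reich [8] and Takahashi and Ueda [9]. The counterexamples use the John–Zizler form of Asplund averaging [10].

**Lemma 1** (see [11]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\sigma_n\le0$. Then $a_n\to0$.*

**Lemma 2** (see [12, Chapter 6]). *A Lipschitz self-mapping of a separable reflexive space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.*

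Such measures have full support, and their translates are again nondegenerate Gaussian measures. By Fubini's theorem, for each $h$ there are therefore arbitrarily small $\xi$ such that the mapping is differentiable at $\xi+th$ for almost every $t$.

**Lemma 3** (Šmulian). *Let the norm be uniformly Gâteaux differentiable. Suppose that, along a filter, $\|x_n\|\to d>0$ and $\langle x_n,x_n^*\rangle\to d$, where $\|x_n^*\|\le1$. Then $d\,x_n^*-Jx_n\to0$ weak\* along that filter.*

*Proof.* For $t>0$ we have $t\langle v,x_n^*\rangle\le\|x_n+tv\|-\|x_n\|+o(1)$. Divide by $t$, pass to the limit, and let $t\to0$ using uniform differentiability. Then replace $v$ by $-v$. □

In such a space, let $\{z_n\}$ be bounded and let $\mathcal U$ be a free ultrafilter. The function $\phi(w)=\lim_{\mathcal U}\|z_n-w\|^2$ is convex, continuous and coercive, with directional derivative
$$\phi'(w;v)=-2\lim_{\mathcal U}\langle v,J(z_n-w)\rangle.\tag{5}$$

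**Lemma 4** (cf. [8, 9]). *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $A$ be accretive with a zero, and let $C$ be closed and convex with $D(A)\subset C\subset R(I+rA)$ for all $r>0$. For $x\in C$, the strong limit $J_\infty x=\lim_{r\to\infty}J_rx$ exists. It is the unique zero $\bar x$ such that $\langle x-\bar x,J(z-\bar x)\rangle\le0$ for all $z\in A^{-1}0$.*

*Proof.* Let $t_n\to\infty$ and $z_n=J_{t_n}x$. This sequence is bounded, and $\|z_n-J_1z_n\|\le\|x-z_n\|/t_n\to0$. Hence the minimizers of $\phi$ on $C$ form a nonempty, closed, convex, $J_1$-invariant set. Its unique point $\bar x$ nearest to a given zero is fixed by $J_1$. By (2) and (5),
$$\lim_{\mathcal U}\|z_n-\bar x\|^2\le\lim_{\mathcal U}\langle x-\bar x,J(z_n-\bar x)\rangle\le0.$$
Thus a subsequence converges to $\bar x$. Passing to the limit in $\langle x-z_n,J(z_n-z)\rangle\ge0$ gives the stated inequality. Adding the inequalities for two solutions gives uniqueness, and hence convergence of the whole path. □

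## 2. Main Results

The following assumptions are in force in this section.

(i) $E$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm. The set $C\subset E$ is closed and convex, and $f:C\to C$ is a contraction with constant $\theta<1$.

(ii) $A$ and $B$ are accretive, $Z=A^{-1}0\cap B^{-1}0\ne\emptyset$, and
$$D(A)\cup D(B)\subset C\subset R(I+rA)\cap R(I+rB)\qquad(r>0).$$

(iii) $0<\lambda<1$, $r_n>0$, $\alpha_n,\beta_n\in[0,1]$, $\tau_n\to0$ and $\sum\tau_n=\infty$.

By Lemma 4, $S_r$ is also defined for $r=\infty$. We have
$$\|S_rw-z\|<\|w-z\|\qquad(0<r\le\infty,\ z\in Z,\ w\in C\setminus Z).\tag{6}$$
Indeed, equality would force $\|J^A_rw-z\|=\|J_r^Bw-z\|=\|w-z\|$. The first inequality in (2) persists for $r=\infty$, so strict convexity would give $J_r^Aw=w=J_r^Bw$.

In particular, $Z$ is the fixed point set of $S_1$. Lemma 4, applied to $I-S_1$, yields the sunny nonexpansive retraction $Q:C\to Z$. The fixed point $p$ of $Q\circ f$ is the unique solution in $Z$ of
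$$\langle(I-f)p,J(p-z)\rangle\le0\qquad(z\in Z).\tag{7}$$

We say that **(L)** holds if $C=E$ and either both operators are linear, or $E$ is uniformly convex and both are semilinear.

**Theorem 5.** *Assume (i)–(iii) and one of the following conditions:*

*(a) $\liminf r_n>0$;*

*(b) $E$ is uniformly convex and $\tau_n=o(\delta_E(c\rho_n))$ for every $c\in(0,1)$;*

*(c) (L) holds, and $\tau_n\le e^{-c/r_n}$ for some $c>0$ and all large $n$;*

*(d) (L) holds, $E$ is uniformly smooth, and $\tau_n=o(\delta_{E^*}(c\rho_n))$ for every $c\in(0,1)$.*

*Then, for every $x_0\in C$, the sequence defined by (4) converges strongly to $p$.*

*Proof.* We proceed in eight steps.

*Step 1. We reduce to a constant anchor.* Put $u=f(p)$, $h_0=p$ and
$$h_{n+1}=\tau_nu+(1-\tau_n)S_{r_n}h_n.$$
With $k_n=\alpha_nu+(1-\alpha_n)S_{r_n}h_n$, we have $h_{n+1}=\beta_nu+(1-\beta_n)k_n$. Therefore
$$\|y_n-k_n\|\le(1-(1-\theta)\alpha_n)\|x_n-h_n\|+\alpha_n\|h_n-p\|,$$
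$$\|x_{n+1}-h_{n+1}\|\le(1-(1-\theta)\beta_n)\|y_n-k_n\|+\beta_n\|k_n-p\|.$$
If $h_n\to p$, then $k_n\to p$ and
$$\|x_{n+1}-h_{n+1}\|\le(1-(1-\theta)\tau_n)\|x_n-h_n\|+o(\tau_n).$$
Lemma 1 then gives $x_n\to p$.

Write $K_0=\|u-p\|$, $d_n=\|h_n-p\|$ and $g_n=\langle u-p,J(h_n-p)\rangle$. Then
$$d_n\le K_0,\qquad d_{n+1}\le d_n+K_0\tau_n,\qquad\|h_{n+1}-S_{r_n}h_n\|\le2K_0\tau_n.\tag{8}$$
We assume that $d=\limsup d_n>0$ and seek a contradiction.

*Step 2. We select indices at which the resolvents barely reduce the distance to $p$.* First we show that, along any subsequence or free ultrafilter,
$$d_{n+1}\to d\quad\Longrightarrow\quad d_n\to d\ \text{ and }\ g_{n+1}-g_n\to0.\tag{9}$$
The first limit follows from (8). Put $x_n^*=J(h_{n+1}-p)/d_{n+1}$ and $w_n=J^A_{r_n}h_n-p$. By (8), $\langle S_{r_n}h_n-p,x_n^*\rangle\to d$. Both resolvent values lie within $d_n$ of $p$, so $\langle w_n,x_n^*\rangle\to d$ and $\|w_n\|\to d$. Also $\langle h_n-p,Jw_n\rangle\ge\|w_n\|^2$ by (2). Two applications of Lemma 3 show that $J(h_{n+1}-p)-Jw_n$ and $Jw_n-J(h_n-p)$ tend to zero weak\*. This proves (9).

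Next, the subdifferential inequality gives
$$d_{n+1}^2\le(1-\tau_n)\|S_{r_n}h_n-p\|^2+2\tau_ng_{n+1}.$$
Let $\mathbb I_0$ be the set of $n$ with $d_{n+1}^2>(1-\tau_n)d_n^2+\tau_nd^2/2$. For these $n$,
$$0\le(1-\tau_n)\big(d_n^2-\|S_{r_n}h_n-p\|^2\big)<\tau_n(2g_{n+1}-d^2/2).\tag{10}$$
There is an infinite set $\mathbb I\subset\mathbb I_0$ along which $d_{n+1}\to d$. Otherwise, for some $b\in[d^2/2,d^2)$, we would have
$$(d_{n+1}^2-b)^+\le(1-\tau_n)(d_n^2-b)^+$$
for all large $n$, which gives $d^2\le b$.

By (9) and (10), the following hold along $\mathbb I$:
$$\tau_n>0,\qquad d_n\to d,\qquad\liminf g_n\ge d^2/4,\tag{11}$$
$$d_n-\|J^A_{r_n}h_n-p\|=O(\tau_n),\qquad d_n-\|J^B_{r_n}h_n-p\|=O(\tau_n).\tag{12}$$

*Step 3. We construct a strictly decreasing functional.* By the uniform continuity of $J$, we can choose $\kappa>0$ so large that, for all $n$,
$$|\langle u-w,J(h_n-w)\rangle-g_n|\le d^2/8\quad\text{whenever }\kappa\|w-p\|^2\le K_0^2.\tag{13}$$
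For $\psi:C\to[0,\infty)$, define
$$V(\psi)=\inf_{w\in C}\{\psi(w)+\kappa\|w-p\|^2\}.$$
Let $\mathcal U$ be a free ultrafilter with $\lim_{\mathcal U}g_n\ge d^2/4$, and put $\phi(w)=\lim_{\mathcal U}\|h_n-w\|^2$. We claim that
$$\psi\circ S_r\le\phi\ \text{ for some }r\in(0,\infty]\quad\Longrightarrow\quad V(\psi)<V(\phi).\tag{14}$$

By reflexivity, $V(\phi)$ is attained at some $w$, and $\kappa\|w-p\|^2\le\phi(p)\le K_0^2$. Differentiating in the direction $u-w$ and using (5) and (13), we get
$$d^2/8\le\lim_{\mathcal U}\langle u-w,J(h_n-w)\rangle\le\kappa\langle u-w,J(w-p)\rangle\le\kappa\langle u-p,J(w-p)\rangle.$$
Hence $w\notin Z$ by (7). Testing $V(\psi)$ at $S_rw$ and using (6) proves (14).

*Step 4. We settle case (a).* The points $\zeta_n=((\|h_n-w\|^2)_{w\in C},g_n)$ lie in a product of compact intervals. Let $\Omega$ be the set of their cluster points $(\phi,g)$ with $\phi(p)=d^2$ and $g\ge d^2/4$. This set is compact, and it is nonempty by (11). As an infimum of continuous functions, $V$ is upper semicontinuous. It therefore attains its maximum on $\Omega$ at some $(\psi,g)$.

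Choose a free ultrafilter with $\zeta_{n+1}\to(\psi,g)$. By (9), $\zeta_n$ converges along it to a point $(\phi,g)\in\Omega$. By (a), $r_n$ converges along it to some $r\in(0,\infty]$, so $S_{r_n}w\to S_rw$ for every $w\in C$. Since
$$\|h_{n+1}-S_{r_n}w\|\le\|h_n-w\|+2K_0\tau_n,$$
we obtain $\psi\circ S_r\le\phi$. Now (14) contradicts maximality.

*Step 5. We settle case (b).* It is enough to prove that
$$h_n-J_1^Ah_n\to0,\qquad h_n-J_1^Bh_n\to0\qquad(n\in\mathbb I).\tag{15}$$
Indeed, a free ultrafilter containing $\mathbb I$ then gives $\phi\circ S_1\le\phi$, contrary to (14).

By (2) and (12),
$$\delta_E\big(\|h_n-J^A_{r_n}h_n\|/K_0\big)=O(\tau_n)\qquad(n\in\mathbb I).\tag{16}$$
Under (b), this forces $\|h_n-J_{r_n}^Ah_n\|=o(\rho_n)$. The same holds for $B$, and (3) gives (15).

*Step 6. We prove an estimate for linear resolvents.* Assume (c) or (d), and let $n$ run through an infinite subset of $\mathbb I$. Let $L_n$ be linear $m$-accretive operators, and set
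$$D_n=(I+r_nL_n)^{-1},\qquad T_n=(I+\tfrac12r_nL_n)^{-1}.$$
Suppose that $\|e_n\|=1$ and $\varepsilon_n=1-\|D_ne_n\|=O(\tau_n)$. Put $e_n^*=J(D_ne_n)/\|D_ne_n\|$. We claim that there are positive integers $M_n$ with
$$\liminf r_nM_n>0,\qquad\min_{0\le k\le M_n}\langle T_n^ke_n,e_n^*\rangle\to1.\tag{17}$$

By (1) and linearity, $D_n=\sum_{k\ge1}2^{-k}T_n^k$. Thus
$$\varepsilon_n=\sum_{k\ge1}2^{-k}\big(1-\langle T_n^ke_n,e_n^*\rangle\big).$$
Every term is nonnegative, so
$$\langle T_n^ke_n,e_n^*\rangle\ge1-2^k\varepsilon_n.\tag{18}$$
By (2), this also holds for $k=0$.

Under (c), take $M_n=\lceil\frac12\log_2(1/\tau_n)\rceil$. Then $2^{M_n}\varepsilon_n=O(\sqrt{\tau_n})$, and (17) follows.

Under (d), the cases $k=0,1$ of (18) give $\delta_{E^*}(\|e_n^*-T_n^*e_n^*\|)\le2\varepsilon_n$. Hence $\|e_n^*-T_n^*e_n^*\|=o(\rho_n)$. Since
$$\|e_n^*-T_n^{*k}e_n^*\|\le k\|e_n^*-T_n^*e_n^*\|,$$
we may take $M_n=\lceil1/\rho_n\rceil$.

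*Step 7. We settle (c) and (d) for linear operators.* By (12), Step 6 applies with $L_n=A$ and $e_n=(h_n-p)/d_n$. Let $v\in Aw$. Then $T_n(w+\frac12r_nv)=w$, and telescoping gives
$$\Big\langle v,\frac1{M_n}\sum_{k=1}^{M_n}T_n^{*k}e_n^*\Big\rangle=\frac2{r_nM_n}\big\langle w,e_n^*-T_n^{*M_n}e_n^*\big\rangle.$$
By (17) and Lemma 3, the average on the left, $e_n^*$ and $T_n^{*M_n}e_n^*$ each differ from $Je_n$ by a weak\* null sequence. Hence $\langle v,Je_n\rangle\to0$ for all $v\in R(A)$, and likewise for all $v\in R(B)$.

The construction of $Q$ shows that
$$u-p=u-Qu\in\overline{R(I-S_1)}\subset\overline{R(A)+R(B)}.$$
Thus $g_n\to0$ along $\mathbb I$, contradicting (11).

*Step 8. We settle (c) and (d) for semilinear operators.* Now $E$ is uniformly convex. We prove (15) for $A=L+F$; the proof for $B$ is the same. After a translation we may assume $p=0$ and $F(0)=0$. Let $K$ be a Lipschitz constant of $F$, and put
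$$U=(I+L)^{-1},\qquad\Theta y=y-U(y-Fy).$$
The map $\Theta$ is $(2+K)$-Lipschitz, and the definition of the resolvent gives
$$\Theta\circ J_r^A=r^{-1}U\circ(I-J_r^A).\tag{19}$$
For $z=y-\Theta y$ we have $\Theta y+Fz-Fy\in Az$, so $z=J_1^A(y+Fz-Fy)$. Consequently
$$\|y-J_1^Ay\|\le(1+K)\|\Theta y\|.$$
By (16), $h_n-J^A_{r_n}h_n\to0$ along $\mathbb I$. It therefore suffices to show that $\Theta J^A_{r_n}h_n\to0$ along $\mathbb I$.

We may work in a closed separable subspace that contains all $h_n$ and is invariant under $U$, $F$ and all $J^A_{r_n}$. This decreases neither $\delta_E$ nor $\delta_{E^*}$, since the dual of a subspace is a quotient of $E^*$.

Suppose that $\|\Theta J^A_{r_n}h_n\|\ge3\eta>0$ for infinitely many $n\in\mathbb I$. By Lemma 2, choose $\|\xi_n\|\le\tau_n$ so that $J^A_{r_n}$ has a Gâteaux derivative $D_{n,t}$ at $\xi_n+th_n$ for almost every $t$. By (19), the derivative of $\Theta\circ J^A_{r_n}$ there is $\Lambda_{n,t}=r_n^{-1}U(I-D_{n,t})$. The Lipschitz bound for $\Theta$ gives
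$$\|\Lambda_{n,t}v\|\le(2+K)\|D_{n,t}v\|.\tag{20}$$
Integrating along the segment and using (12), we find for large $n$ that
$$\int_0^1\|\Lambda_{n,t}h_n\|\,dt\ge2\eta,\qquad\int_0^1\big(d_n-\|D_{n,t}h_n\|\big)\,dt=O(\tau_n).$$
The first integrand is at most $(2+K)K_0$, so it is at least $\eta$ on a set whose measure is bounded away from zero. The second integrand is nonnegative. We can thus choose $t_n$ such that $D_n=D_{n,t_n}$ and $\Lambda_n=\Lambda_{n,t_n}$ satisfy
$$\|\Lambda_nh_n\|\ge\eta,\qquad d_n-\|D_nh_n\|=O(\tau_n).\tag{21}$$

Accretivity of $A$ passes to difference quotients and gives $\|D_nv\|\le\|D_nv+s(v-D_nv)\|$ for $s>0$. Hence
$$L_n=\{(D_nv,(v-D_nv)/r_n):v\in E\}$$
is linear and $m$-accretive, with $(I+r_nL_n)^{-1}=D_n$. Apply Step 6 with $e_n=h_n/d_n$. Uniform convexity gives
$$D_nh_n-h_n\to0,\qquad \max_{k\le M_n}\|T_n^kh_n-h_n\|\to0.$$
Put
$$z_n=\frac1{M_n}\sum_{k=1}^{M_n}T_n^kh_n,\qquad a_n=\frac{2(h_n-T_n^{M_n}h_n)}{r_nM_n}\in L_nz_n.$$
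Then $a_n\to0$ and $z_n-D_nh_n\to0$. For $v_n=z_n+r_na_n$ we have $D_nv_n=z_n$ and $\Lambda_nv_n=Ua_n$. Applying (20) to $h_n-v_n$, we obtain
$$\|\Lambda_nh_n\|\le(2+K)\|D_nh_n-z_n\|+\|a_n\|\to0.$$
This contradicts (21) and finishes the proof. □

For fixed data, some decay of the steps is always allowed.

**Corollary 6.** *Fix all the data in (i)–(iii) except $\{r_n\}$. There are positive numbers $\ell_n\to0$ such that $x_n\to p$ whenever $r_n\ge\ell_n$ for all $n$.*

*Proof.* Let $d_n^{(k)}$ be the supremum of $d_n$ over all step sequences bounded below by $1/k$. Suppose that $d_n^{(k)}>2\eta>0$ infinitely often. Choose such indices $n_1<n_2<\cdots$ with
$$2K_0\prod_{n_i\le l<n_{i+1}}(1-\tau_l)<\eta.$$
On $[n_i,n_{i+1})$, use the steps of a sequence for which $d_{n_{i+1}}>2\eta$. The $l$th update is a $(1-\tau_l)$-contraction, so the spliced sequence has $d_{n_{i+1}}>\eta$ for all $i$. This contradicts case (a).

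Hence there are $m_1<m_2<\cdots$ with $d_n^{(k)}\le1/k$ for $n\ge m_k$. Set $\ell_n=1$ for $n<m_1$ and $\ell_n=1/k$ on $[m_k,m_{k+1})$. Then $d_n\le1/k$ on that interval, and Step 1 applies. □

However, no null sequence of steps works for all data, even under the structural hypotheses of [2].

**Example 7.** *Let $r_n\to0$ and $0<\lambda<1$. There are a smooth, strictly convex norm on $\mathbb R^2$, $m$-accretive operators with $D(A)=D(B)=C$ and $Z=\{0\}$, and a constant map $f\equiv x_0$ such that (4) stays away from $0$ for all choices of $\alpha_n,\beta_n$.*

Let
$$\chi(t)=\sum_{k\ge1}c_k\big((t-2^{-k})^+\big)^3,$$
where $c_k>0$, $\sum_{k\ge2}c_k\le1/3$, and $c_1$ is determined by $\chi(1)=1$. Then $\chi''(t)\le2t$ on $[0,\frac12]$. Take as unit sphere the union of the arcs
$$a^2+\chi(|b|)=1\quad(ab\ge0),\qquad a^2+b^2=1\quad(ab\le0).$$
They form a strictly convex $C^1$ curve of bounded curvature. The coordinates of $Jv$ have the same signs as those of $v$. Moreover, $J(1,t)$ is a positive multiple of $(1,\psi(t))$, where $\psi(t)=t$ for $t<0$. For $t\ge0$ we have $\psi(t)=\chi'(at)/(2a)$ with $a=1/\|(1,t)\|$. In particular, $0\le\psi(t)\le\chi'(t)$ on $[0,1]$.

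Let $C=[0,1]\times[0,\frac14]$. Its Euclidean normal cone $N_C$ is accretive, by the sign property. With $K=2/\lambda$, define
$$A_0(a,b)=\big(a\chi'(\sqrt b),\,2\sqrt b-a\big),\qquad A=A_0+N_C,\qquad B=(0,K)+N_C.$$
For $b>0$, the derivative of $A_0$ in the direction $(1,t)$, paired with $(1,\psi(t))$, equals
$$\chi'(\sqrt b)+at\,\frac{\chi''(\sqrt b)}{2\sqrt b}+\Big(\frac t{\sqrt b}-1\Big)\psi(t).$$
For $t\ge\sqrt b$, all terms are nonnegative. For $0\le t<\sqrt b$, the last is at least $-\chi'(\sqrt b)$. For $t<0$, the last is at least $|t|$ and the second is at least $-|t|$. So the sum is always nonnegative. Integration along segments and continuity show that $A_0$ is accretive on $C$.

Let $\Pi_C$ be the Euclidean projection. Brouwer's theorem solves $y=\Pi_C(x-rA_0y)$ for every $x$, so $A$ is $m$-accretive, and similarly so is $B$. We have $B^{-1}0=[0,1]\times\{0\}$, while every element of $A(a,0)$ has second coordinate at most $-a$. Since $A_0(0)=0$, this gives $Z=\{0\}$.

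Take $f\equiv x_0=(1,0)$. Write $x_n=(a_n,b_n)$ and $J^A_{r_n}x_n=(a_n',b_n')$. Then $b_n'\le b_n+r_n$ and $J^B_{r_n}x_n=(a_n,(b_n-Kr_n)^+)$. It follows that
$$a_{n+1}\ge a_n-r_n\chi'\big(\sqrt{b_n'}\big),\qquad b_{n+1}\le\max\{b_n-r_n,(K+1)r_n\}.$$
Let $\bar b_n$ solve the second recursion with equality and $\bar b_0=0$. This sequence dominates $b_n$ and does not depend on $\chi$. For each $k$, the sum
$$m_k=\sum_{\bar b_n+r_n>4^{-k}}r_n$$
is finite. Indeed, for large $n$ the quantity $\max\{\bar b_n,4^{-k}/2\}$ is nonincreasing, and it drops by $r_n$ at each index in the sum.

Choose the $c_k$ so that also $3\sum_{k\ge2}c_km_k\le\frac12$. Then $\sum r_n\chi'(\sqrt{b_n'})\le\frac12$, so $a_n\ge\frac12$ for all $n$. □

The other three thresholds are sharp already for linear operators. We need two lemmas.

**Lemma 8.** *Assume (iii) and $r_n\to0$. Let $-A$ generate a strongly continuous group $(G_t)$ of linear isometries of a smooth Banach space. Let $\|e\|=1$ and $j=Je$, and suppose that $\omega(t)=1-\langle G_te,j\rangle$ is not identically zero. Suppose that $\omega$ has a nondecreasing majorant $\bar\omega$ on $[0,\infty)$ with*
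$$\Psi(r_n):=\int_0^\infty\bar\omega(r_nt)(1+t)e^{-\lambda t}\,dt\le\tau_n/2\tag{22}$$
*for large $n$. Then $B=\mathbb Re\times\ker j$ is linear and $m$-accretive, $Z=\{0\}$, and (4) with $f\equiv x_0=e$ does not converge to $0$.*

*Proof.* The operator $B$ is accretive because $J(ae)=aj$. The resolvents are
$$J_r^Bx=\langle x,j\rangle e,\qquad J_r^Ax=\int_0^\infty \exp(-t)\,G_{rt}x\,dt.$$
The group does not fix $e$, so $Z=\{0\}$. By induction, $\|x_n\|\le1$ and
$$x_n=\sum_{k=0}^nc_{n,k}J^A_{r_{n-1}}\cdots J^A_{r_{n-k}}e,$$
where $c_{0,0}=1$,
$$c_{n+1,0}=\tau_n+(1-\tau_n)\lambda\langle x_n,j\rangle,\qquad c_{n+1,k+1}=(1-\tau_n)(1-\lambda)c_{n,k}.$$
In particular, $|c_{n,k}|\le(1-\lambda)^k$. Put $m_n=\sum_kc_{n,k}$ and $b_n=m_n-\langle x_n,j\rangle$. Then
$$m_{n+1}=\tau_n+(1-\tau_n)(m_n-\lambda b_n).\tag{23}$$

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and put $\Gamma_k=\xi_1+\dots+\xi_k$. We have
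$$|b_n|\le\sum_{k=1}^n(1-\lambda)^k\,\mathbb E\,\omega\Big(\sum_{i=1}^kr_{n-i}\xi_i\Big)\le\sum_{k=1}^n(1-\lambda)^k\sum_{i=1}^k\mathbb E\,\bar\omega(r_{n-i}\Gamma_k).$$
The first bound gives $b_n\to0$ by dominated convergence. Since
$$\sum_{k\ge1}k(1-\lambda)^k\frac{t^{k-1}\exp(-t)}{(k-1)!}\le(1+t)\exp(-\lambda t),$$
the second gives
$$\sum_{n\le N}|b_n|\le\sum_{n<N}\Psi(r_n)\le\tfrac12\sum_{n\le N}\tau_n+O(1).$$
Here every $\Psi(r_n)$ may be taken finite, on replacing $\bar\omega$ by $\min\{\bar\omega,2\}$.

If $x_n\to0$, then $m_n\to0$. By (23), $m_{n+1}-m_n\ge\frac34\tau_n-|b_n|$ for large $n$. Summing gives $m_n\to\infty$, a contradiction. □

**Lemma 9.** *Let $(G_t)$ be a strongly continuous $2\pi$-periodic orthogonal group on a Hilbert space $(H,|\cdot|)$. Let $e\in H$, $j\in H^*$ and $\omega(t)=1-\langle G_te,j\rangle$. Suppose that $\omega(0)=0$ and $0<\omega(t)\le1$ for $0<|t|\le\pi$. Then $H$ has an equivalent invariant norm that is uniformly convex and uniformly smooth, with $\|e\|=\|j\|=1$. If $|G_te-e|^q\le K\omega(t)$ for some $q\ge2$, its modulus of convexity can be taken of power type $q$.*

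*Proof.* Call an equivalent invariant norm *admissible* if $e$ and $j$ have norm one. Admissibility is preserved by convex combinations of norms and by convex combinations of dual norms.

Put $y'=y-\langle y,j\rangle e$. There is a strictly convex increasing function $\chi$ with $\chi(0)=0$ and $\chi(|(G_te)'|)\le\omega(t)$. In the power case, take $\chi(s)=cs^q$ with $c$ small. In general, put $q=2$ and take $\chi(s)=\sum c_k((s-1/k)^+)^2$ with small $c_k>0$. This works because $\omega$ is bounded away from zero on each set $\{t:|(G_te)'|\ge1/k\}$.

Let $N_0$ be the norm with unit ball
$$\{y:|\langle y,j\rangle|^q+\chi(|y'|)\le1\}.$$
It is a sum of $\mathbb R$ and a Hilbert space under a strictly convex absolute norm, so it is uniformly convex. In the power case it has power type $q$, by Clarkson's inequality. Moreover, $N_0(G_te)\le1$ and $N_0\ge|j|$. Hence $N_1=\sup_tN_0\circ G_t$ is admissible. The norms $N_0\circ G_t$ are uniformly equivalent, so $\delta_{N_1}(s)\ge\delta_{N_0}(cs)$ for some $c>0$. The general construction in $H^*$ likewise gives an admissible norm $N_2$ with uniformly convex dual.

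We use the following estimate. If $M,N$ are equivalent norms and $M(y)=M(z)=1$, then
$$N(y)+N(z)-N(y+z)\ge c\,\delta_N\big(cM(y-z)\big),\tag{24}$$
where $c>0$ depends only on the equivalence constants. To see this, let $\hat y,\hat z$ be the $N$-normalizations of $y,z$. The left side is at least $2\min\{N(y),N(z)\}\,\delta_N(N(\hat y-\hat z))$, and radial projection between the two spheres is Lipschitz.

By (24), the admissible norms $M_k=k^{-1}N_1+(1-k^{-1})N_2$ are uniformly convex, of power type $q$ in the power case. Their duals are therefore uniformly smooth, of power type $q/(q-1)$ in that case [13, Section 1.e]. They are uniformly equivalent and converge to $N_2^*$ uniformly on bounded sets.

Put $\|\cdot\|_*=\sum\mu_kM_k^*$, where $\mu_k>0$ and $\sum\mu_k=1$. If $\mu_k$ decreases fast enough, this norm has the same smoothness property. Suppose that $y_n^*,z_n^*$ are unit vectors with $\|y_n^*+z_n^*\|_*\to2$. Then the left side of (24) tends to zero for every $N=M_k^*$, and hence for $N=N_2^*$. By (24), $y_n^*-z_n^*\to0$. Thus $\|\cdot\|_*$ is also uniformly convex, and its predual norm has the required properties. □

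**Theorem 10.** *Assume (iii). In each of the following cases there are a uniformly convex and uniformly smooth space $E$, linear $m$-accretive operators with $Z=\{0\}$, and a constant map $f\equiv x_0$ for which (4) does not converge to $0$.*

*(a) $q\ge2$ and $\liminf\tau_n/r_n^q>0$. Here either one of $\delta_E$, $\delta_{E^*}$ can be required to have power type $q$. For $q=2$ one may instead take $E=L^s(\mathbb T)$, for any $1<s<\infty$.*

*(b) $\tau_n>0$ for large $n$, and $r_n\log(1/\tau_n)\to0$.*

*Proof.* In both cases $r_n\to0$. Let $G_t$ be translation on the Sobolev space $H=H^1(\mathbb T)$, and let $j$ be evaluation at $0$. For a $2\pi$-periodic $C^2$ function $\omega$, the vector $e=1-\omega$ satisfies $1-\langle G_te,j\rangle=\omega(t)$.

(a) Take $\omega(t)=\varepsilon|\sin(t/2)|^q$ and $\bar\omega(t)=\varepsilon t^q$. For small $\varepsilon>0$, (22) holds. Since $e\in C^2$, we have $|G_te-e|=O(|t|)$, so the power case of Lemma 9 applies. Lemma 8 now gives the counterexample.

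In the dual space, the adjoint group and the vector $j$ have the same function $\omega$. This gives the version with $\delta_{E^*}$.

In $L^s(\mathbb T)$, use translations and a nonconstant smooth unit vector $e$. Its function $\omega$ is $C^2$, periodic and nonnegative, and vanishes at $0$. Hence $\omega(t)\le Kt^2$, and $\omega\not\equiv0$ by strict convexity. Apply Lemma 8 to the group $(G_{\varepsilon t})$ with $\varepsilon$ small.

(b) Choose smooth periodic functions $0\le\omega_k\le1$ whose zero sets in $[-\pi,\pi]$ are $[-1/k,1/k]$. Let $\tau_n>0$ for $n\ge n_0$. The hypothesis gives constants $K_k$ such that
$$\int_{1/(kr_n)}^\infty(1+t)\exp(-\lambda t)\,dt\le K\exp\Big(-\frac{\lambda}{2kr_n}\Big)\le K_k\tau_n\qquad(n\ge n_0).$$
Take $c_k>0$ so small that $\sum c_k\le1$, $\sum c_kK_k\le\frac12$, and $\omega=\sum c_k\omega_k$ converges in $C^2$. Then (22) holds for $\bar\omega=\sum c_k\mathbf 1_{[1/k,\infty)}$. Lemmas 9 and 8 complete the proof. □

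The modulus of convexity of $L^s$ has power type $\max\{2,s\}$. Theorems 5 and 10 therefore give exact answers for the usual parameter choices.

**Corollary 11.** *Let $\tau_n\asymp n^{-a}$ with $0<a\le1$, and let $b>0$. Consider data satisfying (i)–(iii).*

1. *Let $r_n\asymp n^{-b}$ and $q\ge2$. Then $x_n\to p$ for all data with $\delta_E$ of power type $q$ if and only if $qb<a$.*
2. *Let $r_n\asymp n^{-b}$ and $1<s<\infty$. Then $x_n\to p$ for all data with semilinear operators on $C=E=L^s(\mathbb T)$ if and only if $2b<a$. For $s\le2$, the same holds for general operators.*
3. *Let $r_n\asymp(\log n)^{-b}$. Then $x_n\to p$ for all data satisfying (L) if and only if $b\le1$.*

**Remark 12.** These results compare with earlier work as follows.

(1) Theorem 5(a) contains [2, Theorem 7], read with reflexivity. It removes the three variation conditions, the convergence of $\{r_n\}$ and the equality of the closed domains. It does not need the uniform convexity used in [3].

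(2) Cases (b)–(d) allow $r_n\to0$, which the resolvent theorems of [2–4] exclude. For instance, $\alpha_n=\beta_n=1/(n+2)$ and $r_n=1/\log(n+2)$ work whenever (L) holds. Example 7, whose dual norm has modulus of convexity of power type $2$, shows that linearity or semilinearity cannot be dropped from (c) or (d).

(3) Sharpness is meant in the sense of the table in Section 1. We do not classify sequences that oscillate across a threshold. For general nonlinear operators in $L^s$ with $s>2$, our results place the critical exponent between $2$ and $s$ but do not determine it.

## References

[1] L. C. Ceng, A. R. Khan, Q. H. Ansari, and J. C. Yao, "Strong convergence of composite iterative schemes for zeros of $m$-accretive operators in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 1830–1840, 2009.

[2] J.-M. Chen and T.-G. Fan, "Viscosity approximation methods for two accretive operators in Banach spaces," *Abstract and Applied Analysis*, Article ID 670523, 2013.

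[3] K. Aoyama and M. Toyoda, "Approximation of zeros of accretive operators in a Banach space," *Israel Journal of Mathematics*, vol. 220, pp. 803–816, 2017.

[4] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

[5] "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[6] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[7] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[8] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

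[9] W. Takahashi and Y. Ueda, "On Reich's strong convergence theorems for resolvents of accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 104, pp. 546–553, 1984.

[10] K. John and V. Zizler, "A short proof of a version of Asplund's norm averaging theorem," *Proceedings of the American Mathematical Society*, vol. 73, pp. 277–278, 1979.

[11] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[12] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, 2000.

[13] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
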